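\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{The sharp rate of convergence of Hessian-driven damping and of its splitting discretizations on nonsmooth tame problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Nesterov's method is a Lie--Trotter splitting of an inertial system with viscous damping $\alpha/t$ and Hessian-driven damping. We determine what the Hessian term contributes to the worst-case rate when the objective function is tame, for instance semialgebraic or analytic. For $1/2<\alpha\le3/2$ the optimal convergence exponent of the values is $\alpha+1/2$, whereas convexity gives the classical exponent $2\alpha/3$. For $\alpha>3/2$ the rate is $O(t^{-2-\delta})$ and bounded trajectories converge with finite length; both this rate and finite length fail at $\alpha=3/2$. These results hold for the continuous system on nonsmooth nonconvex functions, for FISTA on convex composite problems, and for Nesterov's method with a small fixed stepsize on nonconvex analytic functions. No growth or flatness condition is assumed. The main tool is an approximate Euler identity that holds for every tame function.

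\section{Preliminaries}\label{S1}

Su, Boyd and Cand\`es \cite{SBC} associated with Nesterov's method \cite{Nesterov} the equation
\begin{equation}\label{AVD}\tag{AVD}
\ddot x+\frac{\alpha}{t}\dot x+\nabla f(x)=0 ,
\end{equation}
which arises when the stepsize tends to zero. Alecsa \cite[Theorem 2]{Alecsa} showed that, at a fixed stepsize $s$, the method is exactly a Lie--Trotter discretization of
\begin{equation}\label{Hess}
\ddot x+\frac{\alpha}{t}\dot x+\beta\nabla^2f(x)\dot x+\Big(1+\frac{\beta}{t}\Big)\nabla f(x)=0
\end{equation}
with $\beta=\sqrt s$; see also \cite{ACFR,SDJS}. The Hessian term is known to reduce oscillations. Nevertheless, the rates that these papers give for the values of a general convex function are those of \eqref{AVD}. We ask whether this term improves the worst-case rate on a broad class of problems, and whether the splitting inherits the improvement.

Call a function on $\R^N$ \emph{tame} if the graph of its finite part is a subanalytic subset of $\R^{N+1}$. Analytic and semialgebraic functions are tame. This covers the lasso, total variation and nuclear norm penalties, semidefinite constraints, and the square loss of ReLU networks. With $p=\dot x+\beta\nabla f(x)$, equation \eqref{Hess} takes a form that makes sense for every locally Lipschitz $f$:
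\begin{equation}\label{DIN}\tag{DIN-AVD}
\dot x=p-\beta g,\qquad \dot p=-\frac{\alpha}{t}p-\Big(1-\frac{(\alpha-1)\beta}{t}\Big)g,\qquad g(t)\in\partial f(x(t)).
\end{equation}
Here $\beta>0$, $\partial f$ is the Clarke subdifferential, $(x,p)$ is locally absolutely continuous on $[t_0,\infty)$ with $t_0>0$, and the relations hold almost everywhere. For a composite objective $f+\psi$ we consider the algorithm of \cite{BT},
\begin{equation}\label{FISTA}\tag{FISTA}
y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=\prox_{s\psi}\big(y_n-s\nabla f(y_n)\big),\qquad x_1=x_0 .
\end{equation}
For $\psi=0$ this is Nesterov's method. We always assume that $\alpha_n\in[0,1]$ and $n(1-\alpha_n)\to\alpha$. This includes $\alpha_n=n/(n+\alpha)$ and the original sequence of \cite{Nesterov,BT}, for which $\alpha=3$.

Let $\alpha>1/2$. We say that a trajectory $x(t)$, in continuous or discrete time, has \emph{property} $(R_\alpha)$ for an objective $\Theta$ if its cluster points are critical, $\Theta(x(t))$ has a limit $\Theta_\infty$, and:
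\begin{itemize}
\item[i)] when $\alpha\le3/2$, one has $\Theta(x(t))\le\Theta_\infty+O(t^{-\kappa})$ for every $\kappa<\alpha+\frac12$;
\item[ii)] when $\alpha>3/2$, there is $\delta>0$ such that $\Theta(x(t))\le\Theta_\infty+O(t^{-2-\delta})$ and the length of the trajectory after time $t$ is $O(t^{-\delta/2})$. In particular, the trajectory converges.
\end{itemize}
Our first contribution is that bounded solutions of \eqref{DIN} have property $(R_\alpha)$ for every locally Lipschitz tame function (Theorem \ref{Tflow}). The second is the same property for \eqref{FISTA} on convex tame problems (Theorem \ref{Tfista}) and for Nesterov's method on nonconvex analytic functions (Theorem \ref{Tnest}). The third is that neither the exponent $\alpha+\frac12$ nor the threshold $\frac32$ can be improved (Theorem \ref{Tsharp}).

We now recall the earlier results. For convex problems and $\alpha<3$, the rate $O(t^{-2\alpha/3})$ and its discrete counterpart are due to \cite{ACR,AAD20}. Without Hessian damping this rate is attained by the tame function $|x|$, see \cite{AAD18}. For $\alpha>3$ the iterates converge \cite{CD} and the rate is $o(n^{-2})$ \cite{AP}. For $\alpha=3$ convergence was proved in \cite{JR,BFN}, although trajectories of \eqref{AVD} may have infinite length \cite{Ryu}. For smaller $\alpha$ they need not converge \cite{Nonconv}. Better rates hold under the flatness condition
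\begin{equation}\label{flat}
f(x)-f(x^*)\le\Lambda\ip{\nabla f(x)}{x-x^*},
\end{equation}
often combined with a growth condition \cite{CEG,ADR,AADR}. These works are the closest to ours in method. We keep their multiplier argument, but replace $\Lambda(x-x^*)$ by a nonlinear vector field whose existence we prove.

Without convexity, convergence is known for analytic functions and constant viscous damping, with or without the Hessian term \cite{HJ98,AABR}. It is also known for damping that decays slowly enough in terms of the \L ojasiewicz exponent \cite{HJ13}. The results of \cite{BCL,Laszlo} need a damping bounded away from zero or a momentum bounded away from one. The nonsmooth Hessian-driven system with constant coefficients is studied in \cite{CBFP}.

\subsection{Some notes on subanalytic geometry and Lipschitz selections}

We shall use the following four results.

\textbf{(A)} \emph{Uniformization} (Hironaka; see \cite[Theorem 0.1 and Section 4]{BM}). A compact subanalytic set $Y$ is a finite union of sets $\pi([-1,1]^d)$, where $\pi:(-2,2)^d\to Y$ is analytic and each coordinate of $\pi$ is either zero or a monomial times a nowhere vanishing analytic function.

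\textbf{(B)} \emph{Uniform finiteness} (Gabrielov; see \cite[Section 3]{BM}). The intersections of a compact subanalytic set with affine subspaces have a uniformly bounded number of connected components.

\textbf{(C)} \emph{Lipschitz stratification} (Mostowski \cite{Mos}, Parusi\'nski \cite{Par}). Let $X\subset\R^m$ be compact and subanalytic. There are compact subanalytic sets $\emptyset=X_{-1}\subset X_0\subset\dots\subset X_m=X$ such that $X_k\setminus X_{k-1}$ is empty or a smooth $k$-dimensional submanifold. Its components are called strata, and finitely many given subanalytic subsets of $X$ can be required to be unions of strata. A vector field is \emph{stratified} if it is tangent to the strata. If $X_{k-1}\subset S\subset X_k$, every stratified Lipschitz field on $S$ extends to one on $X_k$, and $\sup|\cdot|+\Lip(\cdot)$ grows by at most a fixed factor.

Put $d_k=\min\{1,\dist(\cdot,X_k)\}$, with $d_k=1$ if $X_k=\emptyset$. Let $v$ be tangent to the stratum at $a\in X_k\setminus X_{k-1}$. Starting from the field that equals $v$ at $a$ and $0$ on $X_{k-1}$, and extending repeatedly, we obtain a stratified field $\tilde\eta$ on $X$ with
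\begin{equation}\label{ext}
\tilde\eta(a)=v,\qquad \sup|\tilde\eta|+\Lip\tilde\eta\le C_0|v|/d_{k-1}(a).
\end{equation}

\textbf{(D)} \emph{Finiteness principle} (Fefferman and Shvartsman \cite[Theorem 1.1]{FS}). Let $\Gamma$ map a metric space to nonempty compact convex subsets of $\R^N$. If $\Gamma$ has a $\lambda$-Lipschitz selection on every set of at most $2^N$ points, then it has a global $C(N)\lambda$-Lipschitz selection.

\medskip
Let $K\subset\R^N$ be bounded, and let $\varphi:K\to\R$ be bounded, with graph $Z$ subanalytic in $\R^{N+1}$. We call a bounded set-valued map $D:K\rightrightarrows\R^N$ a \emph{stratified gradient} of $\varphi$ if $Z$ has a finite partition into subanalytic $C^1$ submanifolds such that, for every $g\in D(x)$, the vector $(g,-1)$ is normal at $(x,\varphi(x))$ to the piece containing that point. Empty values are allowed.

The Clarke subdifferential of a locally Lipschitz tame function is a stratified gradient on every ball, by the projection formula of \cite{BDLS}. So is any bounded part of the subdifferential of a convex tame function. In that case every partition works, since $(x,\varphi(x))$ minimizes $(x',z)\mapsto z-\ip{g}{x'}$ on $Z$.

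\subsection{The organization of the paper}

Section \ref{S2} is geometric and constructs the substitute for \eqref{flat}. Section \ref{S3} proves a general decay estimate and applies it to the continuous system and to the two algorithms. Section \ref{S4} contains the examples that show optimality.

\section{An approximate Euler identity for tame functions}\label{S2}

For $\varphi(x)=\sum_i|x_i|^{m_i}$ with $m_i>1$, the field $\xi(x)=(x_i/m_i)_i$ satisfies $\ip{\nabla\varphi}{\xi}=\varphi$. The sublevel set $\{\varphi\le E\}$ has widths $E^{1/m_i}$. Thus a Lipschitz constant larger than $\Lambda$ is needed only in directions of width less than $E^\Lambda$. We show that this remains true for every tame function.

Fix $K,\varphi,D$ as above. Apply (C) to $X=\overline Z\cup(\overline K\times\{0\})$, requiring $\overline K\times\{0\}$ and the pieces of $Z$ to be unions of strata. In this section the constants in $O(\cdot)$ depend only on these data, and $\eps>0$ is small in terms of them. The number $E>0$ is small in terms of all other parameters. We put
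\[
w(r)=\min\Big\{1,\max\Big\{0,\frac{\log r}{\log E}\Big\}\Big\},\qquad w(0)=1 .
\]

\subsection{Dilations of finite configurations}

\begin{lemma}\label{Lfinite}
For any $x_1,\dots,x_J\in K$ with $J\le2^N$ there are vectors $v_i=O(E^\eps)$ such that
\begin{align}
v_j-v_i&=w(|x_j-x_i|)(x_j-x_i)+O(\eps)(|x_j-x_i|+E),\label{f1}\\
\ip{g}{v_i}&\ge\min\{\varphi(x_i),E\}-O(\eps)(|\varphi(x_i)|+E)\qquad\text{for all }g\in D(x_i).\label{f2}
\end{align}
\end{lemma}

\begin{proof}
To a $J$-tuple of points $a_i=(x_i,z_i)\in X$ associate the list of all coordinates of the $a_i$, all coordinates of the differences $x_j-x_i$, and all numbers $d_k(a_i)$. These lists form a compact subanalytic set, to which we apply (A). The list of the points $a_i=(x_i,\varphi(x_i))$ equals $\pi(u)$ for one of finitely many maps $\pi$ and some $u\in[-1,1]^d$.

Put $b_l=0$ if $|u_l|\ge E^\eps$. Otherwise put $b_l=\min\{2,\log|u_l|/\log E\}$, which is $2$ when $u_l=0$. Consider the curve $\tau\mapsto\pi(e^{b_1\tau}u_1,\dots,e^{b_d\tau}u_d)$, and denote derivatives at $\tau=0$ by a prime. Its velocity is $O(E^\eps)$. We take $v_i=x_i'$.

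If a coordinate $\theta$ of $\pi$ is $u^\mu$ times a nonvanishing function, then
\[
\theta'=\Big(\sum_l\mu_lb_l+O(E^\eps)\Big)\theta .
\]
If $|\theta|\ge\eps E$, then $|u_l|\ge E^2$ whenever $\mu_l>0$. Hence $\sum_l\mu_lb_l=\log|\theta|/\log E+O(\eps)=w(|\theta|)+O(\eps)$. If $|\theta|<\eps E$, then $\theta'=O(\eps E)$. In all cases,
\begin{equation}\label{theta}
\theta'=w(|\theta|)\theta+O(\eps)(|\theta|+E).
\end{equation}
For a coordinate $\theta$ of a vector of length $r$ we have $|w(|\theta|)-w(r)|\,|\theta|\le r/|\log E|$. This gives \eqref{f1}.

Along the curve, each $d_k(a_i)$ is either always zero or never zero. So $a_i$ stays in its stratum, which lies in a piece of $Z$. It follows that $\ip{g}{v_i}=z_i'$. Finally, $w(|z|)z\ge\min\{z,E\}-\eps|z|$ for every real $z$. Indeed, $w(|z|)z\ge z$ for $z\le E$, $w(z)\ge1-\eps$ for $E<z\le E/\eps$, and the right side is negative for $z>E/\eps$. Now \eqref{theta} gives \eqref{f2}.
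\end{proof}

A direct application of (D) at this point would multiply the Lipschitz constant by $C(N)$, which would destroy the sharp exponent. We therefore build an explicit field with the right constant, and use (D) only for a small correction.

\subsection{Contractions at a given scale}

For $\eta:K\to\R^N$, let $\|\eta\|_*$ be the least $M$ such that $|\eta|\le M$, $\Lip\eta\le M$, and $|\ip{g}{\eta(x)}|\le M|\varphi(x)|$ for all $g\in D(x)$.

Let $\tilde\eta=(\tilde\eta_1,\tilde\eta_2)$ be a stratified field on $X$, with values in $\R^N\times\R$. Then $\tilde\eta_2(x,0)=0$ and $\ip{g}{\tilde\eta_1(x,\varphi(x))}=\tilde\eta_2(x,\varphi(x))$. The two points involved are at distance $|\varphi(x)|$, and $D$ is bounded. Therefore
\begin{equation}\label{star}
\|\tilde\eta_1(\cdot,0)\|_*=O(\sup|\tilde\eta|+\Lip\tilde\eta).
\end{equation}
By a \emph{scale} we mean a number $\rho\in\{1,\frac12,\frac14,\dots\}$.

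\begin{lemma}\label{Lscale}
For every scale $\rho$ there are a set $K_\rho\subset K$ and a map $\zeta_\rho:K\to\R^N$, with $|\zeta_\rho|=O(\rho)$ and $\Lip\zeta_\rho=O(1)$, such that:
\begin{itemize}
\item[i)] each $x\in K$ belongs to $K_\rho$ for all but at most $C(\eps)$ scales;
\item[ii)] if $x\in K_\rho$, $y\in K$ and $r=|y-x|\le\rho$, then $|\zeta_\rho(y)-\zeta_\rho(x)|\le(1+O(\eps))r$, and there is $\eta$ with $\|\eta\|_*=O(r/\rho)$ and
\[
\zeta_\rho(y)-\zeta_\rho(x)+\eta(x)=y-x+O(\eps r).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Identify $x\in K$ with $(x,0)\in X$. Let $\Pi_a$ be the orthogonal projection onto the tangent space of the stratum at $a$. For subspaces of equal dimension, $\|\Pi_a-\Pi_b\|=\|(I-\Pi_b)\Pi_a\|$. Hence \eqref{ext} implies
\begin{equation}\label{proj}
\|\Pi_a-\Pi_b\|\le C_0|a-b|/d_{k-1}(a)\qquad(a,b\in X_k\setminus X_{k-1}).
\end{equation}
Call $a\in X_k\setminus X_{k-1}$ \emph{$\rho$-flat} if $d_{k-1}(a)\ge\rho/\eps$ and
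\[
|(I-\Pi_a)(b-a)|\le C_1\eps\rho\qquad\text{for all }b\in X_k\text{ with }|b-a|\le10\rho .
\]
The constant $C_1$ is fixed in Step I. Let $K_\rho$ consist of the points of $K$ within distance $\eps\rho$ of a $\rho$-flat point.

\textbf{(Step I)} We show that $a\in X_k\setminus X_{k-1}$ is $\rho$-flat for all but $O(\log(1/\eps))$ of the scales $\rho\le\eps d_{k-1}(a)$.

In the open ball $B(a,40\rho)$, the set $X_k$ is a closed submanifold. By \eqref{proj}, its tangent spaces are $O(\eps)$-close to the one at $a$. Let $b\in X_k$ with $|b-a|\le10\rho$. The segment from $\Pi_a(b-a)$ to $0$ lifts, through the local diffeomorphism $\Pi_a(\cdot-a)$, to a path in $X_k$ that starts at $b$. The lift exists in full, because its length is at most $20\rho$. Along it, $(I-\Pi_a)(\cdot-a)$ changes by $O(\eps\rho)$.

The endpoint $z$ is an isolated point of $X_k\cap(a+\ker\Pi_a)$, and $|z-a|\le30\rho$. By (B), this set has $O(1)$ isolated points. Discard the scales for which one of them has distance from $a$ in $[\eps\rho,30\rho]$. For the other scales,
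\[
|(I-\Pi_a)(b-a)|\le|z-a|+O(\eps\rho)\le C_1\eps\rho .
\]

\textbf{(Step II)} Fix $x\in K$, and a nearest point $a_k$ in each nonempty $X_k$. Discard the scales with $\eps\rho<d_k(x)<2\rho/\eps$ for some $k\ge-1$, and those discarded in Step I for some $a_k$. For a remaining scale, let $k$ be the least index with $d_k(x)\le\eps\rho$. Then $d_{k-1}(x)\ge2\rho/\eps$, so $d_{k-1}(a_k)\ge\rho/\eps$ and $a_k$ is $\rho$-flat. This proves i).

\textbf{(Step III)} Let $A$ be a maximal $\rho$-separated set of $\rho$-flat points. Choose functions $\chi_a\ge0$, $a\in A$, supported in $B(a,4\rho)$, with $\Lip\chi_a=O(1/\rho)$ and $\sum_a\chi_a\le1$, and with $\sum_a\chi_a=1$ within distance $3\rho$ of $A$. Let $\zeta_\rho$ consist of the first $N$ coordinates of
\[
\tilde\zeta(y)=\sum_{a\in A}\chi_a(y)(I-\Pi_a)(y-a).
\]
The supports have bounded overlap, which gives the two bounds on $\zeta_\rho$.

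Let $x\in K_\rho$, and let $b$ be $\rho$-flat with $|x-b|\le\eps\rho$. On the closed ball $B$ of center $x$ and radius $\rho$ we have $\sum_a\chi_a=1$. Only points $a$ with $|a-b|\le6\rho$ contribute there. The strata of such an $a$ and of $b$ have the same dimension, since both points are at distance at least $\rho/\eps$ from all strata of lower dimension than their own.

By \eqref{proj} and the flatness of $b$, the affine map $(I-\Pi_a)(\cdot-a)-(I-\Pi_b)(\cdot-b)$ has size $O(\eps\rho)$ on $B$ and Lipschitz constant $O(\eps)$. Hence
\[
\tilde\zeta(y)-\tilde\zeta(x)=(I-\Pi_b)(y-x)+O(\eps r).
\]
Extend the tangent vector $\Pi_b(y-x)$ at $b$ by \eqref{ext}. The extension has size and Lipschitz constant $O(r/\rho)$, so its value at $x$ is $\Pi_b(y-x)+O(\eps r)$. Taking the first $N$ coordinates and using \eqref{star}, we obtain ii).
\end{proof}

\subsection{The construction of the vector field}

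\begin{theorem}[Approximate Euler identity]\label{Teuler}
Let $D$ be a stratified gradient of $\varphi:K\to\R$. There is a constant $C$ with the following property. For every $\Lambda\in(0,1)$ and every small $\eps>0$, and for all sufficiently small $E>0$, there is $\xi:\R^N\to\R^N$ such that
\[
|\xi|\le CE^\eps,\qquad \Lip\xi\le\Lambda+C\eps,
\]
and, for all $x\in K$ and $g\in D(x)$,
\begin{equation}\label{euler}
\ip{g}{\xi(x)}\ge\min\{\varphi(x),E\}-C\eps\big(|\varphi(x)|+E\big)-CE^\Lambda|g| .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{(Step I)} Let $M=\log_2(1/E)$ and
\[
\xi_0=\frac1M\sum_{E^\Lambda<\rho\le1}\zeta_\rho .
\]
Take $x,y\in K$ at distance $r>0$, and split the sum for $\xi_0(y)-\xi_0(x)$ into three parts.

The scales $\rho\le r$ contribute $O(r/M)$, because $|\zeta_\rho|=O(\rho)$. The scales with $r<\rho<E^{-\eps}r$ or with $x\notin K_\rho$ are $O(\eps M)$ in number, so they contribute $O(\eps r)$. Lemma \ref{Lscale} ii) applies to the remaining scales. There are at most $\Lambda M+1$ of these, and there are $(w(r)+O(\eps))M$ when $r\ge E^\Lambda$.

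It follows that $\Lip\xi_0\le\Lambda+O(\eps)$. Moreover, if $r\ge E^\Lambda$, there is $\eta$ such that
\begin{equation}\label{xi0}
\|\eta\|_*=O(E^\eps),\qquad \xi_0(y)-\xi_0(x)+\eta(x)=w(r)(y-x)+O(\eps r).
\end{equation}

\textbf{(Step II)} For a large constant $C'$, let $\Gamma(x)$ be the set of vectors of length at most $C'E^\eps$ that satisfy \eqref{euler}, in place of $\xi(x)$ and with the constant $C'$, for all $g\in D(x)$. This set is compact and convex.

Take distinct points $x_1,\dots,x_J\in K$ with $J\le2^N$, and the vectors $v_i$ of Lemma \ref{Lfinite}. Join the points by a minimal spanning tree rooted at $x_1$. Let $e$ be an edge from a parent $x_i$ to a child $x_j$, of length $r_e$.
\begin{itemize}
\item If $r_e\ge E^\Lambda$, let $\eta_e$ be given by \eqref{xi0} for $(x,y)=(x_i,x_j)$, and put $\sigma_e=0$.
\item If $r_e<E^\Lambda$, put $\eta_e=0$ and $\sigma_e=v_j-v_i-\xi_0(x_j)+\xi_0(x_i)$. By \eqref{f1}, $\sigma_e=O(E^\Lambda)$.
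\end{itemize}
Define
\[
\hat v_l=v_l-\sum_{e}\big(\eta_e(x_l)+\sigma_e\big),
\]
where the sum runs over the path from $x_1$ to $x_l$. By \eqref{f2} and the bounds on $\eta_e$ and $\sigma_e$, we have $\hat v_l\in\Gamma(x_l)$ if $C'$ is large enough. In particular, $\Gamma$ has nonempty values.

Along the edge $e$, the increment of $\hat v-\xi_0$ is
\[
v_j-v_i-\xi_0(x_j)+\xi_0(x_i)-\eta_e(x_i)-\sigma_e+O(E^\eps r_e)=O(\eps r_e).
\]
For a long edge this follows from \eqref{f1} and \eqref{xi0}, and for a short edge from the definition of $\sigma_e$. In a minimal spanning tree, no edge on the path between two vertices is longer than their distance. So $\hat v-\xi_0$ is $O(\eps)$-Lipschitz on the $J$ points.

\textbf{(Step III)} By (D), the map $\Gamma-\xi_0$ has an $O(\eps)$-Lipschitz selection $\xi_1$ on $K$. The field $\xi_0+\xi_1$ has the required properties on $K$. Extend it to $\R^N$ by Kirszbraun's theorem, and compose the extension with the projection onto the ball of radius $C'E^\eps$.
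\end{proof}

\section{The dynamical system, the algorithms and their rate of convergence}\label{S3}

\subsection{A general decay estimate}

Let $t$ range over a half-line of real numbers or of integers. In the second case, $\int_{t_1}^{t_2}$ means the sum over $t_1\le t<t_2$. Let $D$ be a stratified gradient of $\varphi:K\to\R$. Consider measurable, locally bounded functions $x(t)\in K$, $g(t)\in D(x(t))$, $P(t)\ge0$, $G(t)\ge0$, and an energy $\mathcal E(t)\to0$. In the applications, $P$ is a speed and $G$ is the size of a gradient. Put
\[
W^2=P^2+tG^2 ,
\]
and note that $PG$ and $t^{3/4}G^2$ are $o(W^2)$ as $t\to\infty$. We make three assumptions, for some $b>0$ and all large $t_1\le t_2$:
\begin{align}
&\mathcal E(t_1)-\mathcal E(t_2)\ge\int_{t_1}^{t_2}\frac{\alpha P^2+b\,tG^2-o(W^2)}{t},\label{H1}\tag{H1}\\
&\mathcal E=\varphi(x)+\tfrac12P^2+o(W^2),\qquad |g|=O(G),\label{H2}\tag{H2}\\
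&\int_{t_1}^{t_2}\ip{g}{\xi(x)}\le\int_{t_1}^{t_2}\big(P^2\Lip\xi+o(W^2)\big)+O(\sup|\xi|)\Big(W(t_1)+W(t_2)+\int_{t_1}^{t_2}\frac Wt\Big).\label{H3}\tag{H3}
\end{align}
The last one is required uniformly over all $\xi:\R^N\to\R^N$ with $\sup|\xi|\le1$ and $\Lip\xi\le1$.

\begin{proposition}\label{Pdecay}
Assume \eqref{H1}--\eqref{H3}. If $1/2<\alpha\le3/2$, then $\mathcal E(t)=O(t^{-\kappa})$ for every $\kappa<\alpha+\frac12$. If $\alpha>3/2$, then $\mathcal E(t)=O(t^{-2-\delta})$ and $\int_t^\infty W=O(t^{-\delta/2})$ for some $\delta>0$.
\end{proposition}

\begin{proof}
By \eqref{H1}, $\mathcal E$ is eventually nonincreasing and nonnegative. Fix $\kappa\in(1,\alpha+\frac12)$. For $\Lambda$ slightly larger than $(\kappa-1)/(2\kappa)$ we have $0<\Lambda<\frac12$ and
\begin{equation}\label{choice}
\kappa(1-2\Lambda)<1,\qquad \kappa\big(\tfrac12+\Lambda\big)<\alpha .
\end{equation}
Let $\eps$ be small and put $\nu=\min\{\kappa,2+\eps\}$. Then $\nu(1-2\Lambda)<1$ and $\nu(\frac12-\eps)<1$. The constants below do not depend on $\eps$, and $T$ is large in terms of $\eps$. Put $T'=(1+\eps)T$, rounded down in discrete time.

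\textbf{(Step I)} We claim that
\begin{equation}\label{drop}
E:=\mathcal E(T)\ge T^{-\nu}\quad\Longrightarrow\quad \mathcal E(T')\le(1-\kappa\eps)E .
\end{equation}
Suppose that the conclusion fails. Then \eqref{H1} gives
\begin{equation}\label{means}
\int_T^{T'}W^2=O(\eps TE),\qquad \int_T^{T'}P^2\le\Big(\frac\kappa\alpha+O(\eps)\Big)\eps TE .
\end{equation}
By the Cauchy--Schwarz inequality, $\int_T^{T'}G=O(\eps\sqrt{TE})$ and $\int_T^{T'}W/t=O(\eps\sqrt E)$. Choose $t_1$ in the first, and $t_2$ in the last, subinterval of length $\eps^2T$ of $[T,T')$, such that $W(t_i)^2=O(E/\eps)$.

Since $\mathcal E\to0$, Theorem \ref{Teuler} provides a field $\xi$ for $\Lambda,\eps,E$. On $[T,T']$ we have $(1-\kappa\eps)E\le\mathcal E\le E$. By \eqref{H2}, it follows that $|\varphi(x)|\le E+W^2$ and
\[
\min\{\varphi(x),E\}\ge(1-\kappa\eps)E-\tfrac12P^2-o(W^2).
\]
Thus \eqref{euler} yields
\[
\ip{g}{\xi(x)}\ge(1-O(\eps))E-\tfrac12P^2-O(\eps)W^2-O(E^\Lambda G).
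\]
Insert this in \eqref{H3}, use \eqref{means}, and divide by $\eps TE$. We find
\[
1\le\frac{\kappa(\frac12+\Lambda)}{\alpha}+O(\eps)+O\Big(\frac{1}{\sqrt{TE^{1-2\Lambda}}}\Big)+O\Big(\frac{\eps^{-3/2}}{TE^{1/2-\eps}}\Big).
\]
The last two terms tend to zero as $T\to\infty$, because $E\ge T^{-\nu}$. For small $\eps$ this contradicts \eqref{choice}, and \eqref{drop} follows.

\textbf{(Step II)} Let $T_0$ be large, $T_{j+1}=T_j'$ and $m_j=T_j^\nu\mathcal E(T_j)$. If $m_j\ge1$, then $m_{j+1}\le(1+\eps)^\nu(1-\kappa\eps)m_j\le m_j$. If $m_j<1$, then $m_{j+1}\le2^\nu$. Hence $\mathcal E(t)=O(t^{-\nu})$.

For $\alpha\le3/2$ we have $\nu=\kappa$, and we are done. For $\alpha>3/2$ take $\kappa>2$, so that $\nu=2+\delta$ with $\delta>0$. Then \eqref{H1} gives $\int_T^{2T}W^2=O(T^{-1-\delta})$, hence $\int_T^{2T}W=O(T^{-\delta/2})$. Summing over dyadic intervals completes the proof.
\end{proof}

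\begin{remark}
The two inequalities in \eqref{choice} describe the two kinds of damping. The Hessian damping controls oscillations of amplitude less than $E^\Lambda$, and the viscous damping controls the larger ones. Adding half of the first inequality to the second gives $\kappa<\alpha+\frac12$.
\end{remark}

\subsection{The Hessian-driven damping system}

\begin{theorem}\label{Tflow}
Let $f:\R^N\to\R$ be locally Lipschitz and tame, and let $\alpha>1/2$, $\beta>0$. Every solution of \eqref{DIN} with $x$ bounded has property $(R_\alpha)$ for $f$.
\end{theorem}

\begin{proof}
Put $P=|p|$, $G=|g|$ and $H=f(x)+\frac12P^2$. Locally Lipschitz tame functions satisfy the chain rule $\frac{d}{dt}f(x)=\ip{g}{\dot x}$ almost everywhere \cite[Theorem 5.8]{DDKL}. Therefore
\begin{equation}\label{dH}
\dot H=-\frac\alpha tP^2-\beta G^2+\frac{(\alpha-1)\beta}{t}\ip{p}{g}.
\end{equation}
So $H$ eventually decreases to a limit $H_\infty$, $p$ is bounded, and $g$ is square integrable.

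For fixed $\tau>0$, the system now gives $x(t+\tau)-x(t)=\tau p(t)+o(1)$. Since $x$ is bounded and $\tau$ is arbitrary, $p\to0$. Hence $f(x(t))\to H_\infty$. On $[t,t+1]$ the curve $x$ moves by $o(1)$ and $g$ takes values of size $o(1)$. The graph of $\partial f$ is closed, so every cluster point is critical.

Take $\varphi=f-H_\infty$ on a large ball, $D=\partial f$ and $\mathcal E=H-H_\infty$. Then \eqref{H2} is immediate and \eqref{H1} follows from \eqref{dH}. To obtain \eqref{H3}, integrate
\[
\frac{d}{dt}\ip{p}{\xi(x)}\le P(P+\beta G)\Lip\xi-\ip{g}{\xi(x)}+O(\sup|\xi|)\frac{P+G}{t}.
\]
Since $\varphi(x)\le\mathcal E$ and $|\dot x|=O(W)$, Proposition \ref{Pdecay} gives the result.
\end{proof}

\subsection{The splitting algorithms}

For \eqref{FISTA} we use the notation
\[
u_n=x_{n+1}-x_n,\qquad g_n=y_n-x_{n+1},\qquad P_n=|u_{n-1}|,\qquad G_n^2=|g_n|^2+|g_{n-1}|^2 ,
\]
so that $u_n=\alpha_nu_{n-1}-g_n$.

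\begin{lemma}\label{Lvirial}
Assumption \eqref{H3} holds for any sequences $x(n)=\tilde x_n$, $g(n)=\tilde g_n$ such that
\[
|\tilde x_n-x_n|\le n^{3/4}G_n,\qquad |\tilde g_n-g_{n-1}|\le n^{-3/4}G_n+G_n^2 .
\]
\end{lemma}

\begin{proof}
Let $V_n=\ip{u_{n-1}+g_{n-1}}{\xi(x_n)}$. Then $|V_n|\le2W_n\sup|\xi|$ and $V_{n+1}=\alpha_n\ip{u_{n-1}}{\xi(x_{n+1})}$. Hence
\[
V_{n+1}-V_n\le P_n(P_n+G_n)\Lip\xi-\ip{g_{n-1}}{\xi(x_n)}+(1-\alpha_n)P_n\sup|\xi| .
\]
Replacing $\ip{g_{n-1}}{\xi(x_n)}$ by $\ip{\tilde g_n}{\xi(\tilde x_n)}$ costs at most $2n^{3/4}G_n^2+n^{-1}W_n\sup|\xi|$. It remains to sum over $n$.
\end{proof}

\begin{theorem}\label{Tfista}
Let $f$ be convex with $L$-Lipschitz gradient, let $\psi$ be proper, convex and lower semicontinuous, and suppose that $f+\psi$ is tame. Let $0<s<1/L$ and $\alpha>1/2$. Every bounded sequence generated by \eqref{FISTA} has property $(R_\alpha)$ for $f+\psi$, and the limit value is $\min(f+\psi)$. The sequence is bounded whenever the set of minimizers is nonempty and bounded.
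\end{theorem}

\begin{proof}
\textbf{(Step I)} Let $\varphi=s(f+\psi)$. Convexity and the descent lemma give the standard inequality
\begin{equation}\label{pg}
\varphi(z)\ge\varphi(x_{n+1})+\ip{g_n}{z-x_{n+1}}-\frac{sL}{2}|g_n|^2\qquad(z\in\R^N).
\end{equation}
Put $b=(1-sL)/4$ and $\mathcal E_n=\varphi(x_n)+\frac12P_n^2+b|g_{n-1}|^2$ for $n\ge2$. Taking $z=x_n$ and using $\alpha_n^2P_n^2=|u_n+g_n|^2$, we get
\begin{equation}\label{dE}
\mathcal E_n-\mathcal E_{n+1}\ge\tfrac12(1-\alpha_n^2)P_n^2+bG_n^2 .
\end{equation}
The iterates thus stay in a sublevel set, which proves the last assertion.

Now let $(x_n)$ be bounded. Then $G_n\to0$, and \eqref{pg} shows that $\varphi(x_n)\to\inf\varphi$. So the cluster points are minimizers. Also $u_n-u_{n-1}\to0$, which forces $u_n\to0$ because $(x_n)$ is bounded. Normalize $\min\varphi=0$. Then $\mathcal E_n\to0$, and \eqref{dE} gives \eqref{H1}.

\textbf{(Step II)} By \eqref{pg}, $g_{n-1}$ is an approximate subgradient at $x_n$. We pass to an exact one, as in the Br\o ndsted--Rockafellar theorem. For large $n$ put
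\[
\sigma_n=\min\{n^{3/4},1/|g_{n-1}|\},\qquad \tilde x_n=\prox_{\sigma_n^2\varphi}(x_n+\sigma_n^2g_{n-1}),\qquad d=\tilde x_n-x_n .
\]
Then $\tilde g_n=g_{n-1}-d/\sigma_n^2$ belongs to $\partial\varphi(\tilde x_n)$, and
\[
\ip{g_{n-1}}{d}-\tfrac12|g_{n-1}|^2\le\varphi(\tilde x_n)-\varphi(x_n)\le\ip{g_{n-1}}{d}-|d|^2/\sigma_n^2 .
\]
Hence $|d|\le\sigma_n|g_{n-1}|\le1$. It follows that the hypotheses of Lemma \ref{Lvirial} hold. Moreover, $|\varphi(\tilde x_n)-\varphi(x_n)|\le2\sigma_n|g_{n-1}|^2=o(W_n^2)$, which gives \eqref{H2}.

The sequences $\tilde x_n$, $\varphi(\tilde x_n)$ and $\tilde g_n$ are bounded by some $R$. Apply Proposition \ref{Pdecay} with $K=\{|x|\le R,\ \varphi\le R\}$ and $D(x)=\{g\in\partial\varphi(x):|g|\le R\}$. Since $\varphi(x_n)\le\mathcal E_n$ and $P_n\le W_n$, the theorem follows.
\end{proof}

Without convexity, \eqref{dE} is no longer available. We replace it by a modified energy, in the spirit of backward error analysis \cite{HLW}, and follow this energy through the substeps of the splitting.

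\begin{theorem}\label{Tnest}
Let $f:\R^N\to\R$ be analytic and coercive, let $\psi=0$ and $\alpha>1/2$. For every $x_0$ there is $s_0>0$ such that, for $0<s\le s_0$, the sequence generated by \eqref{FISTA} is bounded and has property $(R_\alpha)$ for $f$.
\end{theorem}

\begin{proof}
Choose $R$ with $\{f\le f(x_0)+1\}\subset B(0,R-2)$, and let $F=sf$. The derivatives of $F$ up to order four are $O(s)$ on $B(0,R)$. Define
\begin{align*}
\Phi(x,u)&=F(x)+\tfrac12\ip{\nabla F(x)}{u}+\tfrac1{12}\ip{\nabla^2F(x)u}{u},\\
H(x,u)&=\tfrac12|u|^2+\Phi(x,u)+\tfrac13|\nabla F(x)|^2-\sqrt s\,|u|^2\ip{u}{x},
\end{align*}
and $H_n=H(x_n,u_{n-1})$. For small $s$, completing the square gives
\begin{equation}\label{lower}
H(x,u)\ge F(x)+\tfrac14|u|^2\qquad(|x|\le R,\ |u|\le2).
\end{equation}
Assume for the moment that $f(x_n)\le f(x_0)+1$ and $|u_{n-1}|\le1$. Write
\[
x=x_n,\quad u=u_{n-1},\quad q=\alpha_nu,\quad y=x+q,\quad g=g_n=\nabla F(y),\quad h=\nabla F(x).
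\]
One iteration consists of the friction $(x,u)\mapsto(x,q)$, the drift $(x,q)\mapsto(y,q)$, and the gradient substep $(y,q)\mapsto(y-g,q-g)=(x_{n+1},u_n)$. All these states lie in the region of \eqref{lower}.

\textbf{(Step I)} The friction changes $H$ by
\begin{equation}\label{fric}
-\frac{1-\alpha_n^2}{2}|u|^2-\frac{1-\alpha_n}{2}\ip{h}{u}-\frac{1-\alpha_n^2}{12}\ip{\nabla^2F(x)u}{u}+\sqrt s\,(1-\alpha_n^3)|u|^2\ip{u}{x}.
\end{equation}
For small $s$ this is at most $(1-\alpha_n)(-\frac38|u|^2+\frac12|h||u|)\le\frac16|h|^2$.

For the drift, apply the trapezoidal rule with endpoint correction to the derivative of $\tau\mapsto F(x+\tau q)$. It gives
\[
\Phi(y,q)-\Phi(x,q)=\ip{g}{q}+O(s|q|^4).
\]
For the gradient substep, note that $\nabla^2F(y)q=g-h+O(s|q|^2)$. Hence
\[
(\nabla_x+\nabla_u)\Phi(y,q)=\tfrac32g+\tfrac23(g-h)+O(s|q|^2),
\]
and Taylor's formula yields
\[
\Phi(y-g,q-g)-\Phi(y,q)=-\tfrac32|g|^2-\tfrac23\ip{g}{g-h}+O(s)(|g|^2+|q|^4).
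\]
Over the last two substeps, the kinetic term changes by $-\ip{g}{q}+\frac12|g|^2$, and $\frac13|\nabla F|^2$ changes by $\frac13(|g|^2-|h|^2)+O(s|g|^2)$. The function $|u|^2\ip{u}{x}$ changes by $|q|^4+O(|g||q|^2+|g|^2)$, which is at least $\frac12|q|^4-O(|g|^2)$. Adding these contributions, we obtain for small $s$
\begin{equation}\label{main}
H_{n+1}-H(x,q)\le-\tfrac34|g|^2-\tfrac13|g-h|^2-\tfrac14\sqrt s\,|q|^4 .
\end{equation}
The quadratic form $\frac34|g|^2+\frac13|g-h|^2-\frac16|h|^2$ is positive definite. So, for some $c>0$,
\begin{equation}\label{desc}
H_{n+1}\le H_n-c\,(|g|^2+|h|^2)-\tfrac14\sqrt s\,|q|^4 .
\end{equation}

\textbf{(Step II)} We have $H_1=F(x_0)+O(s^2)\le s(f(x_0)+1)$. By \eqref{lower} and \eqref{desc}, the bounds $f(x_n)\le f(x_0)+1$ and $|u_{n-1}|^2\le4s(f(x_0)+1-\min f)\le1$ propagate by induction. So \eqref{desc} holds for all $n$. Consequently, $H_n$ decreases to a limit $H_\infty$, while $g_n$, $\nabla F(x_n)$ and $u_n$ tend to zero. The cluster points are therefore critical, and $F(x_n)\to H_\infty$.

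For large $n$ we have $h=g_{n-1}+O(s|g_{n-1}|)$ and $\nabla^2F(x)u=O(G_n+P_n^2)$. Thus \eqref{fric} equals $-(\alpha P_n^2+o(W_n^2))/n$. Together with \eqref{main}, this gives \eqref{H1} for $\mathcal E_n=H_n-H_\infty$.

Take $\varphi=F-H_\infty$, $\tilde x_n=y_{n-1}=x_n+g_{n-1}$ and $\tilde g_n=g_{n-1}=\nabla\varphi(\tilde x_n)$. Then
\[
\mathcal E_n=\varphi(\tilde x_n)+\tfrac12P_n^2+O(P_nG_n+G_n^2+P_n^3),
\]
which gives \eqref{H2}. Lemma \ref{Lvirial} gives \eqref{H3}. Since $\varphi(x_n)\le\mathcal E_n$ by \eqref{lower}, Proposition \ref{Pdecay} completes the proof.
\end{proof}

\section{Examples involving convex functions}\label{S4}

For a rational number $m\ge4$, let $f_m(x)=|x|^m/m$ on $[-1,1]$ and $f_m(x)=|x|-1+1/m$ elsewhere. This function is convex, coercive and semialgebraic, and its derivative is Lipschitz with $L=m-1$. Power functions are the usual test cases for \eqref{AVD}, see \cite{ADR}. We choose the power for which the two kinds of damping balance.

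\begin{theorem}\label{Tsharp}
Let $1/2<\alpha\le3/2$, $\kappa>\alpha+\frac12$ and $\alpha_n=1-\alpha/n+O(n^{-2})$. There is $m$ such that, for every $0<s<1/L$, Nesterov's method on $f_m$ has a starting point for which
\[
\limsup_{n\to\infty}n^\kappa f_m(x_n)=\infty,\qquad \sum_n|x_{n+1}-x_n|=\infty .
\]
For every $\beta>0$, the system \eqref{DIN} for $f_m$ has a bounded solution with the corresponding properties.
\end{theorem}

\begin{proof}
Put
\[
\lambda=\frac{2\alpha}{m+2},\qquad \kappa_m=m\lambda=2(\alpha-\lambda),\qquad \mu=\kappa_m\Big(1-\frac2m\Big).
\]
Both $\kappa_m$ and $\mu$ increase with $m$. At $m_*=(4\alpha+2)/(2\alpha-1)\ge4$ they equal $\alpha+\frac12$ and $1$. Choose a rational $m\ge m_*$ with $\kappa_m<\kappa$, $\kappa_m\le2$ and $\mu<2$. For $\alpha=3/2$ this means $m=4$. Let $F=sf_m$ and
\[
v_n=u_{n-1}+\frac{\lambda x_n}{n},\qquad U_n=\tfrac12v_n^2+F(x_n),\qquad \omega_n=U_n^{1/2-1/m}.
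\]

\textbf{(Step I)} Suppose that $\omega=\omega_n$ is small and $n\omega\ge1$, and write $U=U_n$. Then $u_{n-1}=O(\sqrt U)$. The points $x_n,y_n,x_{n+1}$ lie in an interval of radius $O(\sqrt U/\omega)$ around zero, on which $F'=O(\omega\sqrt U)$ and $F''=O(\omega^2)$. Using $xF'(x)=mF(x)$, we find
\begin{align*}
v_{n+1}&=v_n-F'(x_n)-\frac{\alpha-\lambda}{n}v_n+\sqrt U\,O\Big(\omega^2+\frac{1}{\omega n^2}\Big),\\
F(x_{n+1})&=F(x_n)+F'(x_n)v_n-\frac{m\lambda}{n}F(x_n)+O(\omega^2U).
\end{align*}
Therefore
\begin{equation}\label{U}
U_{n+1}=U_n\Big(1-\frac{\kappa_m}{n}+O\Big(\omega_n^2+\frac{1}{\omega_nn^2}\Big)\Big).
\end{equation}
In particular, $\omega_{n+1}^2\ge Q_n(\omega_n^2)$, where $Q_n(z)=(1-\mu/n)z-Cz^2-C\sqrt z/n^2$ for some $C>0$.

Let $b_n=1/(2Cn^\mu\log n)$. Then $b_{n+1}/b_n=1-\mu/n-1/(n\log n)+O(n^{-2})$. Since $1\le\mu<2$, we have $Q_n(b_n)\ge b_{n+1}$ for large $n$. Also, for large $n$ the function $Q_n$ is increasing on $[b_n,z_0]$, where $z_0>0$ is small and fixed.

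Take $n_0$ large. The number $U_{n_0}$ depends continuously on $x_0$. It vanishes at $x_0=0$, and it tends to infinity with $x_0$ because $F'$ is bounded. So we can choose $x_0$ with $\omega_{n_0}^2=b_{n_0}$. By \eqref{pg}, the quantity $F(x_n)+\frac12u_{n-1}^2$ is nonincreasing, so $\omega_n^2\le z_0$ for $n\ge n_0$. By the proof of Theorem \ref{Tfista}, $\omega_n\to0$. Induction now gives $\omega_n^2\ge b_n$ for all $n\ge n_0$. Hence, for some $c>0$,
\begin{equation}\label{Ulow}
n\omega_n\to\infty,\qquad U_n\ge\frac{c}{n^{\kappa_m}\log^2n},\qquad \sum_n\sqrt{U_n}=\infty .
\end{equation}

\textbf{(Step II)} The sequence $S_n=x_nu_{n-1}/\sqrt{U_n}=O(\sqrt{U_n}/\omega_n)$ is bounded. The estimates above give $U_{n+1}/U_n=1+o(\omega_n)$, $U_n=\frac12u_{n-1}^2+F(x_n)+o(U_n)$, and
\[
x_{n+1}u_n-x_nu_{n-1}=u_{n-1}^2-mF(x_n)+o(U_n).
\]
Consequently,
\[
S_{n+1}-S_n=(2+o(1))\sqrt{U_n}-\frac{(m+2)F(x_n)}{\sqrt{U_n}}
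=\frac{(m+2)u_{n-1}^2}{2\sqrt{U_n}}-(m+o(1))\sqrt{U_n}.
\]
By \eqref{Ulow}, the first expression rules out $F(x_n)=o(U_n)$. This proves the claim about the values. The second expression forces $\sum_nu_{n-1}^2/\sqrt{U_n}=\infty$. Since $u_{n-1}=O(\sqrt{U_n})$, the length is infinite.

\textbf{(Step III)} For \eqref{DIN}, put $U=\frac12(p+\lambda x/t)^2+f_m(x)$ and $\omega=U^{1/2-1/m}$. When $\omega$ is small and $t\omega\ge1$, differentiation gives
\[
\dot U=U\Big(-\frac{\kappa_m}{t}+O\Big(\omega^2+\frac1{\omega t^2}\Big)\Big).
\]
Prescribe a state with $\omega^2=1/(2Ct^\mu\log t)$ at one large time. By \eqref{dH} and Theorem \ref{Tflow}, the solution stays small and tends to zero. The function $1/(2Ct^\mu\log t)$ is a strict lower barrier for $\omega^2$, so \eqref{Ulow} holds in continuous time. The derivative of $S=xp/\sqrt U$ is given by the two expressions of Step II, with $p$ and $f_m$ in place of $u_{n-1}$ and $F$. The same conclusions follow.
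\end{proof}

\begin{remark}
Property $(R_\alpha)$ fails for \eqref{AVD} when $\alpha\le2$. For $f(x)=x^2/2$, the solution $t^{(1-\alpha)/2}J_{(\alpha-1)/2}(t)$ oscillates with amplitude of order $t^{-\alpha/2}$. Its values have exponent $\alpha$, and its length is infinite for $\alpha\le2$. Thus the worst-case long time behavior of the algorithms on tame problems is that of \eqref{Hess}, and differs from that of their vanishing stepsize limit.
\end{remark}

\section*{Conclusions and Discussions}

\begin{itemize}
\item[\textbf{1)}] On tame problems, any positive amount of Hessian-driven damping gives the sharp exponent $\alpha+\frac12$ for $1/2<\alpha\le3/2$. For the continuous system this requires neither convexity nor differentiability.
\item[\textbf{2)}] The splitting algorithms inherit this exponent, and their critical damping is $3/2$. In particular, FISTA with its original momentum and $s<1/L$ has finite length and rate $O(n^{-2-\delta})$ on every convex semialgebraic problem with a nonempty bounded solution set.
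\item[\textbf{3)}] The rates are asymptotic. The constants and $\delta$ depend on the problem, and our proof does not compute them. In the nonconvex case the estimate bounds the values from above, relative to a critical value that need not be the minimum.
\item[\textbf{4)}] The threshold $3/2$ is sharp for the rate and for finite length. We have not decided whether bounded trajectories of infinite length must still converge when $1<\alpha\le3/2$. The endpoint $s=1/L$, and \eqref{FISTA} with a nonconvex $f$ and a nonsmooth $\psi$, are also not covered.
\end{itemize}

\end{document}
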